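# UNIFORM BOUNDS WITHOUT SMOOTHNESS ASSUMPTIONS FOR SIMULATIONS WITH LOGGED INPUTS OF KNOWN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uniform confidence bounds for a simulation response surface usually require a bound on its smoothness, which the data cannot certify. This paper removes that requirement when the input point acts only through a known distribution of the random inputs, and each independent run logs a sufficient statistic of those inputs. Under any sequential design, the runs can be thinned into exact i.i.d. replications at every input point whose density the design dominates. This yields a finite-sample empirical uniform bound with half-width at most $\varepsilon$ noise standard deviations, valid wherever the output kurtosis is at most $\varepsilon^{-2}$.

We also study the minimax number of runs needed for this accuracy over all finite-variance simulators. For every $d$-dimensional exponential family that is totally bounded in total variation, we determine it up to a factor $O(d\ln(1/\varepsilon))$ and a constant factor in $\varepsilon$. For regular families on a box, with run length $T\to\infty$ and $\varepsilon\to0$ subpolynomially in $T$, fixed designs need $(2+o(1))J\ln J/\varepsilon^2$ runs, where $J$ is a normalized Jeffreys volume. Sequential designs asymptotically save at most half. For Gaussian inputs with mean in the unit ball and fixed $\varepsilon$, $O(d)$ runs suffice, whereas methods that see only outputs need $d^k$ runs, with $k\to\infty$ as $\varepsilon\to0$.

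## 1 INTRODUCTION

A simulation metamodel predicts the mean output $f(x)$ of a stochastic simulator at input points that were never run. The noise variance $\mathsf V(x)$ often changes by orders of magnitude across the input space, and stochastic kriging (Ankenman et al. 2010) is the standard way to account for it. A uniform bound should cover $f$ at all input points at once. Kirschner and Krause (2018) and Xie and Chen (2020) give such bounds for known variances. Zhang and Chen (2022) sought an *empirical* bound, computed from the simulation data, and proposed inserting confidence limits for the variances.

Two obstacles remain. First, their bounds, like more recent ones (Teutsch et al. 2026), contain the norm of $f$ in a reproducing kernel Hilbert space. For a general regression function, smoothness cannot be certified from data (Low 1997; Genovese and Wasserman 2008). Second, validity under sequential designs costs a log-determinant factor, which kriging intervals cannot avoid in the worst case over kernels (Lattimore 2023; Hu and Simchi-Levi 2026).

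The M/M/1 example of Zhang and Chen suggests a way around both. There $f(x)=x/(1-x)$ and $\mathsf V(x)\approx2x(1+x)/(T(1-x)^4)$. The arrivals in a run of length $T$ carry Fisher information $T/x$, and
$$\mathsf V(x)\,T/x\approx2(1+x)f'(x)^2 .$$
Thus the Cramér–Rao inequality recovers the slope of $f$ from its noise level to within a factor of two. The regularity of $f$ comes from the input distribution, which the analyst knows.

Reusing runs under another input distribution is an old idea. Beckman and McKay (1987) did so by reweighting and by rejection. Feng and Staum (2017), Dong et al. (2018), and Feng and Song (2025) developed likelihood ratio estimators, metamodels, and designs. Eckman and Feng (2018) showed that such estimators can become biased under sequential designs. Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023) quantified the sample size for one target distribution. The cost of dominating a whole family appears in universal coding (Shtarkov 1987; Rissanen 1996) and, as coverability, in reinforcement learning (Xie et al. 2023). To our knowledge, the minimax budget for a uniform bound relative to an unknown noise level has not been determined.

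In this paper, we construct such a bound and prove nearly matching lower bounds on its cost. The construction applies the soft local times of Popov and Teixeira (2015) to observed runs. It needs no kernel, norm bound, or variance model, and its width carries no penalty for sequential sampling. Section 2 reviews the model and the Poisson representation of sampling. Section 3 presents the bound, the minimax budgets, and a separation from methods that use only outputs. Section 4 returns to the M/M/1 queue and concludes.

## 2 REVIEW ON LOGGED INPUTS AND THE POISSON REPRESENTATION

A run at $x\in\mathscr X$ returns a record $t\in\mathscr T$ and an output $y\in\mathbb R$. Both $\mathscr X$ and $\mathscr T$ are standard Borel spaces. Densities and estimators are taken to be jointly measurable.

**Assumption 1** The record has a known distribution $P_x$, with density $p_x$ relative to a $\sigma$-finite measure $\mu$. The conditional law $R(dy\mid t)$ does not depend on $x$. Each run uses fresh random numbers, and the output has mean $f(x)$ and finite variance $\mathsf V(x)$.

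The kernel $R$ represents the simulator and is unknown and otherwise arbitrary. It is free of $x$ whenever $x$ enters only through the distribution of the random inputs and $t$ is sufficient for that distribution. We speak of a *$d$-dimensional exponential family* when $t\in\mathbb R^d$ and $p_x(t)=\exp(\theta(x)^\top t-\psi(\theta(x)))$.

Write $P_x\varphi=\int\varphi p_x\,d\mu$ and $\mathrm{TV}(p,g)=\frac12\int|p-g|\,d\mu$. For a finite measure $\nu$ on $\mathscr X$, write $|\nu|$ for its mass and $p_\nu=\int p_z\,\nu(dz)$.

A *sequential design* draws the $i$th input point from a distribution $\lambda_i$ that may depend on everything observed or generated earlier. We put $q_i=p_{\lambda_i}$, which is simply $p_{x_i}$ if the choice is not randomized. A *fixed design* chooses all its points, possibly at random, before the first run.

**Lemma 1** (cf. Proposition 4.1 in Popov and Teixeira 2015; Li and El Gamal 2018) Let $\mathscr P$ be a Poisson process of points $(t,y,u)$, $u>0$, with intensity $\mu(dt)R(dy\mid t)\,du$. Given a probability density $g$, order the points with $g(t)>0$ by the ratio $u/g(t)$. Let $\Gamma_j(g)$ be the $j$th ratio, and let $(\tau_j(g),Y_j(g))$ be the record and output of that point.

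(a) The $\Gamma_j(g)$ form a unit-rate Poisson process. Independently of it, the pairs $(\tau_j(g),Y_j(g))$ are i.i.d. with law $g(t)\mu(dt)R(dy\mid t)$.

(b) Delete the first point and replace $u$ by $u-\Gamma_1(g)g(t)$ in all others. The result is a copy of $\mathscr P$ that is independent of $(\Gamma_1(g),\tau_1(g),Y_1(g))$.

Part (a) is the mapping theorem for Poisson processes. Part (b) follows from lack of memory and from the independence of the points with $g(t)=0$.

## 3 MAIN RESULTS

Assumption 1 is in force throughout. Section 3.1 constructs the empirical bounds. Section 3.2 bounds the minimax budget for general input families, and Section 3.3 sharpens the result for long runs. Section 3.4 shows what is lost without the records.

### 3.1 Replication-Based Empirical Uniform Bounds

This section first converts runs into replications at other input points. Corollary 1 and Theorem 2 then turn these replications into uniform bounds.

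**Definition 1** After run $i$, draw an independent standard exponential variable $\xi_i$. For a probability density $g$, set
$$G_n=\sum_{i=1}^n\xi_iq_i,\qquad u_i=G_i(t_i),\qquad \rho_n(g)=\inf_{t:\,g(t)>0}\frac{G_n(t)}{g(t)}.$$
The *virtual replications* of $g$ at time $n$ are the outputs $y_i$, $i\le n$, with $u_i\le\rho_n(g)g(t_i)$. They are listed in increasing order of $u_i/g(t_i)$, with ties broken by index.

**Theorem 1** For any sequential design, the experiment can be realized on a probability space carrying $\mathscr P$ so that the following holds. For each $g$, almost surely for all $n$, the virtual replications of $g$ at time $n$ are
$$\big(Y_j(g):\ \Gamma_j(g)\le\rho_n(g)\big).$$
In particular, the virtual replications of $p_x$ are at all times an initial segment of one i.i.d. sequence of outputs at $x$.

*Proof.* Apply Lemma 1 with $g=q_1$, and call the ratio, record, and output of the first point $(\xi_1,t_1,y_1)$. Shift the remaining points as in part (b), apply the lemma with $q_2$, and continue. If $\lambda_i$ is randomized, draw $x_i$ from $p_x(t_i)\lambda_i(dx)/q_i(t_i)$ using independent randomness.

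At each step the shifted process is independent of the past. Given the past, $(x_i,t_i,y_i)$ therefore has law $\lambda_i(dx)p_x(t)\mu(dt)R(dy\mid t)$, and $\xi_i$ is an independent standard exponential. This is the law of the actual experiment.

The point removed at step $i$ had original height $G_{i-1}(t_i)+\xi_iq_i(t_i)=u_i$. Every point remaining after $n$ steps has original height above $G_n(t)\ge\rho_n(g)g(t)$. Hence every point of $\mathscr P$ with $u\le\rho_n(g)g(t)$ is among the first $n$ runs. □

**Remark 1** The length of the segment may depend on its values. One should therefore use a prefix of prescribed length or a time-uniform bound. Segments at different input points share runs and are dependent.

**Corollary 1** Let $\vartheta(x)$ be any real parameter of the output law at $x$. Let $(L_m,U_m)_{m\ge0}$ be limits computed from $m$ outputs. Suppose that, for i.i.d. outputs at any $x$, each of the events $\{\exists m:L_m>\vartheta(x)\}$ and $\{\exists m:U_m<\vartheta(x)\}$ has probability at most $\alpha$.

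Fix a partition of $\mathscr X$ into $K$ cells, and let $C(x)$ be the cell containing $x$. Let $L^{(n)}(z)$ and $U^{(n)}(z)$ be the limits computed from the virtual replications of $p_z$ at time $n$. Under any sequential design, with probability at least $1-2K\alpha$,
$$\inf_{z\in C(x)}L^{(n)}(z)\le\vartheta(x)\le\sup_{z\in C(x)}U^{(n)}(z)\qquad\text{for all }n\text{ and all }x.$$

*Proof.* In a cell $C$, choose deterministic points $z_l$ with $\vartheta(z_l)\to\sup_C\vartheta$. If the upper bound ever fails in $C$, then the upper limit fails at $z_l$ for all large $l$. By Theorem 1 and Fatou's lemma, the latter event has probability at most $\alpha$. Argue likewise for the lower bound and sum over cells. □

The corollary accepts any valid confidence sequence, such as those of Howard et al. (2021), but says nothing about width. For the mean, we obtain a width guarantee from the median-of-means method (see Lugosi and Mendelson 2019).

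Fix an integer $b\ge32$, a level $\delta\in(0,1)$, and a finite set $\mathscr G$ of densities. Assign to each $x$ a density $g_x\in\mathscr G$ with $\mathrm{TV}(g_x,p_x)\le1/(8b)$. Let $\ell$ be the least odd integer with $\ell\ge8\ln(4|\mathscr G|/\delta)$.

Call $x$ *ready* once $g_x$ has $\ell b$ virtual replications. Split the first $\ell b$ of them into $\ell$ consecutive blocks of size $b$. Let $\widehat f(x)$ be the median of the block means, and $\widehat{\mathsf V}(x)$ the median of the block sample variances.

**Theorem 2** Under any sequential design, the following hold with probability at least $1-\delta$, at all times and for all ready $x$. First,
$$|\widehat f(x)-f(x)|\le\sqrt{8\mathsf V(x)/b}.\tag{1}$$
Second, if $\mathbb E_x(y-f(x))^4\le(b/32)\mathsf V(x)^2$, then
$$|\widehat f(x)-f(x)|\le4\sqrt{\widehat{\mathsf V}(x)/b}\le5\sqrt{\mathsf V(x)/b}.\tag{2}$$

*Proof.* Fix $g\in\mathscr G$. By Theorem 1, it suffices to consider blocks of the i.i.d. sequence $Y_j(g)$. If $g_x=g$, the law of a block is within total variation $1/8$ of that of $b$ outputs at $x$. By Chebyshev's inequality, a block mean exceeds $f(x)+\sqrt{8\mathsf V(x)/b}$ with probability at most $1/8+1/8$.

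Continuity along increasing events gives the same bound of $1/4$ for exceeding
$$\inf_{x:\,g_x=g}\Big\{f(x)+\sqrt{8\mathsf V(x)/b}\Big\}.$$
By Hoeffding's inequality, the median exceeds this infimum with probability at most $e^{-\ell/8}$. The lower tail is symmetric.

Under the fourth-moment condition, the sample variance of $b$ outputs at $x$ has variance at most $\mathsf V(x)^2/32$. It therefore leaves $[\mathsf V(x)/2,3\mathsf V(x)/2]$ with probability at most $1/8$. The same argument places $\widehat{\mathsf V}(x)$ in this interval for all such $x$ with $g_x=g$, except with probability $2e^{-\ell/8}$.

The total failure probability is at most $4|\mathscr G|e^{-\ell/8}\le\delta$. Outside this event, (1) and (2) follow. □

**Remark 2** The middle term of (2) is computed from the data. Some moment condition is unavoidable for a confidence interval for a mean (Bahadur and Savage 1956). Using $b=2^{j+4}$ at level $\delta/(j(j+1))$, $j\ge1$, gives bounds that are valid simultaneously and can be refined as runs accumulate.

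### 3.2 Minimax Budget for General Input Families

This section shows that the budget is governed by the cost of dominating the input family.

**Definition 2** Let $n_{\rm seq}(\varepsilon,\delta)$ be the least $n$ for which some sequential design with $n$ runs and some estimator satisfy
$$\mathbb P\Big(|\widehat f(x)-f(x)|\le\varepsilon\sqrt{\mathsf V(x)}\ \text{ for all }x\in\mathscr X\Big)\ge1-\delta\tag{3}$$
for every $R$ allowed by Assumption 1. Define $n_{\rm fix}(\varepsilon,\delta)$ in the same way for fixed designs.

**Definition 3** For $0\le\eta<1$, the *domination cost* is
$$S(\eta)=\inf\Big\{|\nu|:\ \sup_x\int(p_x-p_\nu)_+\,d\mu\le\eta\Big\}.$$
Let $M(\eta)$ be the least size of an $\eta$-net of $\{p_x\}$ in total variation. The family is *totally bounded* if $M(\eta)<\infty$ for all $\eta>0$.

The infimum is a convex program that does not involve the simulator. It is nonincreasing in $\eta$, and $1-\eta\le S(\eta)\le M(\eta)$.

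**Lemma 2** (Haussler 1995) Consider a class of $[0,1]$-valued functions with pseudo-dimension at most $v$. For any probability measure $Q$ and $0<\alpha\le1$, every $\alpha$-separated subset in $L_1(Q)$ has at most $e(v+1)(2e/\alpha)^v$ elements.

The next lemma hides many rare events in the simulator and shows that even a sequential design is likely to miss one that matters.

**Lemma 3** Let the family be totally bounded, and let $\gamma,\delta\in(0,1/10]$ and $\eta\in(0,1)$. Put $w=\gamma\eta$. If $w>\varepsilon^2(1+2\gamma)/(1-2\gamma)^2$, then
$$n_{\rm seq}(\varepsilon,\delta)\ge\frac{(1-\gamma)^2}{1+\gamma}\,\frac{S(\eta)}{w}\,\ln\frac{\gamma^2S(\eta)}{e^{12}\delta}.$$

*Proof.* Fix $0<s<S(\eta)$. Lemma 5 in Appendix A gives a finitely supported law $\Pi$ on pairs $(x,\varphi)$ with $0\le\varphi\le1$ and $P_x\varphi=\eta$. Its average $\bar\varphi=\mathbb E_\Pi\varphi$ satisfies $P_z\bar\varphi\le\eta/s$ for all $z$.

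*A random simulator.* Put $K=\gamma^2s/20$. Draw a Poisson collection of *triggers* $(x_j,\varphi_j)$ with intensity $K\Pi$, and give them independent fair signs $\sigma_j$. In a run with record $t$, the triggers fire independently with probabilities $\gamma\varphi_j(t)$. The output is $\sigma_j$ if trigger $j$ alone fires, and zero otherwise.

The *load* of a set of triggers at $z$ is $\sum_j\gamma P_z\varphi_j$. The expected load of all triggers is at most $Kw/s=\gamma^2w/20$.

Suppose the other triggers have load at most $2\gamma w$ at $x_j$. Reversing $\sigma_j$ then changes $f(x_j)$ by at least $2(1-2\gamma)w$, while $\mathsf V(x_j)\le(1+2\gamma)w$ for either sign. By the hypothesis on $w$, no estimate at $x_j$ is accurate for both signs.

*The posterior.* Help the procedure by revealing which triggers fire in each run, together with their pairs and signs. Given the history of $n$ runs, the triggers that have never fired form a Poisson collection with fair signs and intensity
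$$K\prod_{i=1}^n(1-\gamma\varphi(t_i))\,\Pi(dx,d\varphi).\tag{4}$$
This follows by induction. Given the past, the next input point and record are independent of the hidden triggers, and the next run thins those triggers independently.

Call a pair $(x,\varphi)$ *clear* if the revealed triggers have load at most $\gamma w$ at $x$. By Markov's inequality, the expected $\Pi$-mass of the pairs that are not clear is at most $\gamma/20$. So the clear pairs have mass at least $1-\gamma$, except with probability $1/20$.

Next let $H=\sum_i\bar\varphi(t_i)$. Its terms lie in $[0,1]$ and have conditional means at most $\eta/s$. Chebyshev's inequality for the associated martingale gives, except with probability $1/20$,
$$H\le n\eta/s+\sqrt{20n\eta/s}\le(1+\gamma)n\eta/s+5/\gamma .$$
On these two events, apply $1-\gamma\varphi\ge(1-\gamma)^\varphi$ and Jensen's inequality. The mass that (4) gives to clear pairs is at least
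$$K(1-\gamma)\exp\Big(-\frac{\gamma H}{(1-\gamma)^2}\Big)\ge m_0:=Ke^{-7}\exp\Big(-\frac{(1+\gamma)nw}{(1-\gamma)^2s}\Big).$$

*The error probability.* Given such a history, split the hidden triggers into two independent Poisson collections. The first is supported on clear pairs and has total intensity $m_1=\min\{1,m_0\}$. It contains exactly one trigger with probability at least $m_1/e$.

The second collection has load above $\gamma w$ at that trigger's point with probability at most $\gamma/20\le1/200$. The trigger's sign is fair and independent of everything else. The procedure thus fails with probability at least
$$0.9\cdot0.995\cdot\frac{m_1}{2e}\ge\frac{m_1}{7}.$$
Since $\delta\le1/10$, condition (3) forces $m_0\le7\delta$. Solve for $n$, use $140e^7<e^{12}$, and let $s\uparrow S(\eta)$. □

**Theorem 3** Let the family be totally bounded, $0<\varepsilon\le1/7$, and $0<\delta\le1/10$. Put $S_-=S(20\varepsilon^2)$, $S_+=S(\varepsilon^2/800)$, and $M=M(\varepsilon^2/400)$. There are universal constants $c,C>0$ such that
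$$c\,\frac{S_-}{\varepsilon^2}\ln\frac{S_-}{\delta}\le n_{\rm seq}(\varepsilon,\delta)\le n_{\rm fix}(\varepsilon,\delta)\le C\,\frac{S_+}{\varepsilon^2}\ln\frac M\delta.$$
For a $d$-dimensional exponential family, $\ln M\le Cd\ln(S_+/\varepsilon)$.

The procedure attaining the upper bound also reports the empirical bound (2). With probability at least $1-\delta$, this bound covers $f(x)$ and has half-width at most $\varepsilon\sqrt{\mathsf V(x)}$ at every $x$ with kurtosis at most $\varepsilon^{-2}$.

*Proof. Upper bound.* Put $\eta=\varepsilon^2/800$ and $b=\lceil32/\varepsilon^2\rceil$. Choose $\nu$ feasible for $S(\eta)$ with $|\nu|\le2S_+$. For each $z$ in a minimal $2\eta$-net, normalize $\min\{p_z,p_\nu\}$ to a density, and let $\mathscr G$ consist of these densities. Each is within $\eta$ of its $p_z$ and is at most $p_\nu/(1-\eta)$. Every $p_x$ is therefore within $3\eta\le1/(8b)$ of $\mathscr G$.

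Apply Theorem 2 at level $\delta/2$, drawing $n=\lceil5|\nu|\ell b\rceil$ input points independently from $\nu/|\nu|$. For every $g\in\mathscr G$,
$$\rho_n(g)\ge\frac{1-\eta}{|\nu|}\sum_{i=1}^n\xi_i .$$
Chernoff bounds give $\mathbb P(\sum_i\xi_i<n/2)\le e^{-0.19n}$ and $\mathbb P(\Gamma_{\ell b}(g)>2\ell b)\le e^{-0.3\ell b}$. Both are at most $\delta/(8M)$. Outside these events, $\rho_n(g)\ge2\ell b\ge\Gamma_{\ell b}(g)$ for all $g$, so every $x$ is ready. Now (1) and (2) give both upper-bound claims.

*Exponential families.* Each function $\min\{1,p_x/p_\nu\}$ is the same monotone transformation of $\theta(x)^\top t-\psi(\theta(x))-\ln p_\nu(t)$. These functions therefore have pseudo-dimension at most $d+1$. Apply Lemma 2 with $dQ=p_\nu\,d\mu/|\nu|$ and $\alpha=\eta/|\nu|$. It gives an $\eta$-net in $L_1(\mu)$ of the functions $\min\{p_x,p_\nu\}$, and hence a $3\eta$-net in $L_1(\mu)$ of the $p_x$. Thus
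$$M\le e(d+2)(4eS_+/\eta)^{d+1}.$$

*Lower bound.* Lemma 3 with $\gamma=1/10$ and $\eta=20\varepsilon^2$ gives
$$n_{\rm seq}\ge\frac{S_-}{3\varepsilon^2}\ln\frac{c_0S_-}{\delta},\qquad c_0=e^{-12}/100 .$$
It remains to cover the case where this logarithm is small. Take $s<S_-$ and draw a single trigger from the law in Lemma 5. Let it fire with probability $\varphi(t)$, producing its fair sign as the output, and let the output be zero otherwise.

Until it fires, the experiment agrees with one whose outputs are all zero. It therefore fires with probability at most $n\eta/s$. If it never fires, the procedure fails with conditional probability at least $1/2$, because $\eta>\varepsilon\sqrt\eta$. Hence $n_{\rm seq}\ge0.8S_-/\eta$. The two estimates together give the claim. □

**Remark 3** For every totally bounded $d$-dimensional exponential family, Theorem 3 implies
$$n_{\rm fix}(\varepsilon,\delta)\le Cd\ln(1/\varepsilon)\;n_{\rm seq}(\varepsilon/127,\delta).$$
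The factor $\ln(1/\varepsilon)$ can be dropped when $\delta\le\varepsilon$. The design that achieves this does not depend on $\mathsf V$.

### 3.3 Sharp Budget for Long Runs

This section identifies the leading constant for fixed designs when each run uses many random inputs.

**Assumption 2** The input space is a fixed nondegenerate closed box in $\mathbb R^d$, and $p_x(t)=\exp(x^\top t-\psi_T(x))$ relative to a measure $\mu_T$. On a compact neighborhood of $\mathscr X$, $\psi_T$ is finite and $T^{-1}\nabla^2\psi_T\to\mathbf I$ uniformly as $T\to\infty$, where $\mathbf I(x)$ is continuous and positive definite.

Examples are $T$ i.i.d. variates from an exponential family and Poisson streams observed for time $T$, in their natural parameters. Define the normalized Jeffreys volume
$$J=\Big(\frac T{2\pi}\Big)^{d/2}\int_{\mathscr X}\sqrt{\det\mathbf I(x)}\,dx .$$

**Lemma 4** (Theorem 1 in Lee and Valiant 2022) Given $m$ and $\alpha$, there is an estimator with the following property. From $m$ i.i.d. observations with finite unknown variance $\mathsf V$, it estimates the mean within $(1+o(1))\sqrt{2\mathsf V\ln(1/\alpha)/m}$ with probability at least $1-\alpha$. The $o(1)$ term does not depend on the distribution, and it vanishes as $\alpha\to0$ and $\ln(1/\alpha)/m\to0$.

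**Theorem 4** Under Assumption 2, fix $\delta\in(0,1/10]$. Let $T\to\infty$ and $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(\ln T)$. Then:

(a) $n_{\rm fix}(\varepsilon,\delta)=(2+o(1))\,J\ln J/\varepsilon^2$.

(b) $n_{\rm seq}(\varepsilon,\delta)\ge(1-o(1))\,J\ln J/\varepsilon^2$.

(c) Even if the outputs are known to equal $\pm1$ with $|f|\le1/2$, a sequential procedure needs at least $c'J\ln J/\varepsilon^2$ runs for large $T$. Here $c'>0$ depends only on $\mathscr X$ and $\mathbf I$.

*Proof.* Fix $\gamma\in(0,1/10]$. In (a) and (b), we let $\gamma\downarrow0$ after $T\to\infty$.

*Upper bound in (a).* Put $\alpha=J^{-(1+\gamma)^2}$ and $m=\lceil2(1+\gamma)^3\ln J/\varepsilon^2\rceil$. For large $T$, the estimator of Lemma 4, applied to $m$ outputs at $x$, has error at most $\varepsilon\sqrt{\mathsf V(x)}$ except with probability $\alpha$.

Partition $\mathscr X$ into $O((mT)^{d/2})=J^{1+o(1)}$ boxes with sides at most $(mT)^{-1/2}$. Throughout the box with center $z$, report the estimate computed from $Y_1(p_z),\ldots,Y_m(p_z)$. Let $\kappa=(1+\gamma)/\gamma$. For $x$ in that box,
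$$\ln\int p_z^\kappa p_x^{1-\kappa}\,d\mu_T=\psi_T(x+\kappa(z-x))-\kappa\psi_T(z)+(\kappa-1)\psi_T(x)=O(1/m).$$
By Hölder's inequality, an event of probability at most $\alpha$ for $m$ runs at $x$ has probability $O(\alpha^{1/(1+\gamma)})=O(J^{-1-\gamma})$ for $m$ runs at $z$. As in Theorem 2, pass to the infimum of $f+\varepsilon\sqrt{\mathsf V}$ and the supremum of $f-\varepsilon\sqrt{\mathsf V}$ over each box. The total failure probability is at most $J^{-\gamma+o(1)}$.

By Lemma 6(a) in Appendix A, some $\nu$ with $|\nu|\le(1+\gamma)J$ satisfies $p_\nu\ge p_x$ for all $x$. Draw $n=\lceil(1+\gamma)^2|\nu|m\rceil$ input points independently from $\nu/|\nu|$. With probability tending to one, $\rho_n(p_z)\ge(1+\gamma)m$ for all $z$.

Each $\Gamma_m(p_z)$ exceeds $(1+\gamma)m$ with probability exponentially small in $m$, and $m/\ln J\to\infty$. So with probability tending to one, all required virtual replications are available. Finally, $n\le(2+o(1))(1+\gamma)^6J\ln J/\varepsilon^2$.

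*Lower bound in (a).* We use independent signs, as in Korostelev (1993). Take $\eta_0$ and $\Pi$ from Lemma 6(b). Draw $K=\lfloor J/\ln J\rfloor$ independent triggers $(x_j,\varphi_j)$ from $\Pi$, with fair signs $\sigma_j$. In a run, they fire independently with probabilities $\varphi_j(t)$. Put $a=(1+\gamma)\varepsilon/\sqrt{\eta_0}$. The output is $N(\sigma_ja,1)$ if trigger $j$ alone fires, and zero otherwise.

Let $\zeta=(\ln J)^{-1/2}$, and call $j$ clear if $\sum_{l\ne j}P_{x_j}\varphi_l\le\zeta\eta_0$. By Markov's inequality, $j$ is clear with probability at least $1-2\zeta$. For a clear $j$,
$$\sigma_jf(x_j)\ge(1-2\zeta)a\eta_0,\qquad\mathsf V(x_j)\le(1+\zeta)(1+a^2)\eta_0 .$$
Since $a,\zeta\to0$, an accurate estimate at $x_j$ must have sign $\sigma_j$ for large $T$.

Because the design is fixed, the records are independent of the triggers. Given the records, the firing counts $H_j$ are i.i.d. with mean at most $(1+\gamma)n\eta_0/J$. Each satisfies $H_j\le(1+\gamma)^2n\eta_0/J$ with probability at least $\gamma/(1+\gamma)$. Hence, with probability tending to one, at least $\gamma K/4$ clear triggers satisfy this inequality.

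Reveal all pairs and all firings. What remains are independent Gaussian sign tests, the $j$th having at most $H_j$ observations. With $\Phi$ the standard normal distribution function, the probability of getting all these signs right is at most
$$\Big[1-\Phi\Big(-(1+\gamma)^2\varepsilon\sqrt{n/J}\Big)\Big]^{\gamma K/4}.$$
If $n\le2(1+\gamma)^{-5}J\ln J/\varepsilon^2$, the normal tail is at least $J^{-1/(1+\gamma)-o(1)}$. The displayed probability then tends to zero.

*Part (b).* Apply Lemma 3 with $w=\varepsilon^2(1+3\gamma)/(1-2\gamma)^2$ and $\eta=w/\gamma$. Since $\eta\to0$, Lemma 6(c) gives $S(\eta)=(1+o(1))J$.

*Part (c).* This is the noisy-bits obstruction of Feige et al. (1994). Take a grid in $\mathscr X$ whose spacing is a large constant times $T^{-1/2}$, with $K\asymp J$ points $x_j$. Strong convexity and Chebyshev's inequality give disjoint balls $A_j$ around $\nabla\psi_T(x_j)$ with $P_{x_j}(A_j)\ge3/4$.

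With independent fair signs $\sigma_j$, let $y=\pm1$ have conditional mean $3\varepsilon\sigma_j$ on $A_j$ and zero elsewhere. Then $\sigma_jf(x_j)\ge3\varepsilon/2$, so an accurate estimate determines every sign.

Under any sequential design, the signs are independent given the data, with log odds
$$\Lambda_j=\ln\frac{1+3\varepsilon}{1-3\varepsilon}\sum_{i:\,t_i\in A_j}y_i .$$
For small $\varepsilon$ we have $\mathbb E\sum_j\sigma_j\Lambda_j\le20n\varepsilon^2$. Also, $\mathbb E[\sigma_j\Lambda_j\mid\text{data}]=\Lambda_j\tanh(\Lambda_j/2)\ge|\Lambda_j|-1$. So with probability at least $1/2$, the average of the $|\Lambda_j|$ is at most $2+40n\varepsilon^2/K$.

On that event, Jensen's inequality bounds the posterior probability of any sign vector by
$$\exp\Big(-\frac12\sum_je^{-|\Lambda_j|}\Big)\le\exp\Big(-\frac K2e^{-2-40n\varepsilon^2/K}\Big).$$
This tends to zero if $n\le K\ln K/(80\varepsilon^2)$, which contradicts (3). □

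**Remark 4** The constant 2 in (a) concerns the accuracy of the estimate. The empirical bound (2) has a larger constant. By Theorem 3 and Lemma 6(a), it uses $O(J\ln J/\varepsilon^2)$ runs in this regime, and part (c) shows that this order is optimal even for light-tailed noise.

### 3.4 Methods That Use Only the Outputs

Call a procedure *output-only* if neither its design nor its estimator uses the records. Stochastic kriging from input points and outputs is of this kind, whatever its kernel or variance model.

**Theorem 5** Let $P_x=N(x,\mathbf I_d)$, let $\mathscr X$ be the unit ball of $\mathbb R^d$, and let $\delta=1/10$ and $\varepsilon\le1/7$. Then $n_{\rm fix}(\varepsilon,\delta)\le Cd\varepsilon^{-3}$ for a universal $C$. If $k\ge1$ is an integer and $\varepsilon\le\frac14(4k)^{-k/2}$, every output-only sequential procedure that runs in $\mathscr X$ and satisfies (3) needs at least $(2d)^k$ runs. This holds even for outputs equal to $\pm1$.

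*Proof.* Let $Z$ be standard normal. Under $P_x$, $\ln(p_x/p_0)$ has the law of $|x|Z+|x|^2/2$. Placing all of $\nu$ at the origin gives $S(\eta)\le\exp(1/2+\sqrt{2\ln(1/\eta)})$. The first claim now follows from Theorem 3.

For the second, put $\omega=(2k)^{-1/2}$. Let $\Sigma$ be the sum of independent fair signs $\sigma_1,\ldots,\sigma_k$, and define
$$h(s)=2^{-1/2}\,\mathrm i^{-k}\,\mathbb E\big[\sigma_1\cdots\sigma_k\exp(\mathrm i\omega s\Sigma+\omega^2\Sigma^2/2)\big].$$
Reversing all signs shows that $h$ is real. Moreover,
$$|h|\le2^{-1/2}\,\mathbb E\cosh^k(\omega Z)\le2^{-1/2}\,\mathbb Ee^{Z^2/4}=1,\qquad F(s):=\mathbb Eh(s+Z)=2^{-1/2}\sin^k(\omega s).$$

For a unit vector $v$, let $y=\pm1$ have conditional mean $h(v^\top t)$. Then $f(x)=F(v^\top x)$, and $f(v)\ge2^{-1/2}(4k)^{-k/2}>2\varepsilon$. Compare this simulator with one whose outputs are fair signs. The test $\widehat f(v)>\varepsilon$ separates the two with both errors at most $1/10$. The Kullback–Leibler divergence between the two output histories, computed under fair signs, is therefore at least $0.8\ln9>1/2$.

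By the chain rule, this divergence equals
$$\sum_i\mathbb E_0\big[-\tfrac12\ln(1-F(v^\top x_i)^2)\big]\le\sum_i\mathbb E_0F(v^\top x_i)^2,$$
where $\mathbb E_0$ refers to fair signs and does not depend on $v$. For uniform $v$ and $|x|\le1$, we have $\mathbb E(v^\top x)^{2k}\le(2k-1)!!/d^k\le(k/d)^k$. The average divergence is thus at most $n/(2(2d)^k)$, and so $n\ge(2d)^k$. □

Hiding a direction behind vanishing low-order terms is a device from Diakonikolas et al. (2017).

## 4 EVALUATION ON THE M/M/1 QUEUE

This section evaluates the construction analytically on the example of Zhang and Chen (2022). No simulation experiment is reported.

**Setup.** The service rate is one, the arrival rate is $x\in[0.3,0.9]$, and $T=1000$. Start in steady state and output the time-average number in the system, so that $f(x)=x/(1-x)$.

Let $t$ be the initial number of customers plus the number of arrivals. The likelihood of the inputs is proportional to $(1-x)x^te^{-xT}$, so this one integer is sufficient. With $\theta=\ln x$,
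$$\psi(\theta)=Tx-\ln(1-x),\qquad\psi''(\theta)=x\big(T+(1-x)^{-2}\big)\le1100x .$$
The normalized Jeffreys volume is $J=2(\sqrt{0.9}-\sqrt{0.3})\sqrt{T/(2\pi)}\approx10.1$.

**A finite design.** Take 13 design points whose square roots are equally spaced between $\sqrt{0.3}$ and $\sqrt{0.9}$. The spacing $\Delta$ is below $0.0335$. For neighboring points $z<z'$, the inequality between the logarithmic and geometric means gives
$$D:=\ln^2(z'/z)\max_{[\ln z,\ln z']}\psi''\le4400\,\Delta^2\sqrt{z'/z}<5.3<8\ln2 .$$
Write $\ln x=\lambda\ln z+(1-\lambda)\ln z'$ with $0\le\lambda\le1$. The binary entropy satisfies $\mathsf H(\lambda)\ge4\lambda(1-\lambda)\ln2$ (Topsøe 2001). The weighted arithmetic–geometric mean inequality then yields
$$p_x\le e^{\lambda(1-\lambda)D/2}p_z^\lambda p_{z'}^{1-\lambda}\le e^{\lambda(1-\lambda)D/2-\mathsf H(\lambda)}(p_z+p_{z'})\le p_z+p_{z'} .$$

After $r$ runs at each design point, $\rho_n(p_x)$ is therefore at least the smaller of two sums of $r$ standard exponentials. By Theorem 1, these $13r$ runs supply at least $r-O_{\mathbb P}(\sqrt r)$ exact replications at each arrival rate in $[0.3,0.9]$.

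**Conclusions.** When the input point is a parameter of known input distributions, logging a sufficient statistic replaces the smoothness assumption, and the domination cost sets the budget. The results do not cover structural parameters such as buffer sizes, or common random numbers. The budgets are worst cases over simulators and grow like $T^{d/2}$, so a correct smoothness assumption can still save runs. The sequential constant in Theorem 4 lies between 1 and 2, and we have not determined it.

## A APPENDIX

**Lemma 5** Let the family be totally bounded, $0<\eta<1$, and $0<s<S(\eta)$. There is a finitely supported law $\Pi$ on pairs $(x,\varphi)$, with $0\le\varphi\le1$ and $P_x\varphi=\eta$, such that $\mathbb E_\Pi P_z\varphi\le\eta/s$ for all $z\in\mathscr X$.

*Proof.* Choose $s<s'<S(\eta)$ and $\zeta>0$ with $\eta/s'+2\zeta\le\eta/s$. Let $\mathscr X_0$ be a finite $\zeta$-net, and let $\lambda$ be a probability on $\mathscr X_0$ with mixture law $P_\lambda$.

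The measure $s'\lambda$ is infeasible in Definition 3. So for some $x$, the set $A=\{p_x>s'p_\lambda\}$ satisfies $P_x(A)>\eta+s'P_\lambda(A)$. The function $\varphi=\eta\mathbf 1_A/P_x(A)$ then lies in $[0,1]$ and has $P_x\varphi=\eta$ and $P_\lambda\varphi\le\eta/s'$.

Apply the minimax theorem to the convex hull of the vectors $(P_z\varphi)_{z\in\mathscr X_0}$ of all such pairs. It gives a finite mixture $\Pi$ with $\mathbb E_\Pi P_z\varphi\le\eta/s'+\zeta$ on $\mathscr X_0$. Passing from the net to $\mathscr X$ adds at most $\zeta$. □

The next lemma is a version of the classical asymptotics of the Shtarkov sum (Rissanen 1996), in the form needed here.

**Lemma 6** Under Assumption 2, the following hold as $T\to\infty$.

(a) There is a measure $\nu$ on $\mathscr X$ with $|\nu|\le(1+o(1))J$ and $p_\nu\ge p_x$ everywhere, for all $x$.

(b) For each $\gamma>0$ there is $\eta_0>0$ with the following property. For large $T$, some law $\Pi$ on pairs $(x,\varphi)$ has $0\le\varphi\le1$, $P_x\varphi=\eta_0$, and $\mathbb E_\Pi\varphi(t)\le(1+\gamma)\eta_0/J$ for all $t$.

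(c) If $\eta\to0$, then $S(\eta)=(1+o(1))J$.

*Proof.* (a) Fix $\gamma>0$ and a sufficiently small $r>0$. Let $x$ be at distance at least $r$ from the boundary, and let $|v|\le r$. For large $T$,
$$\tfrac12(p_{x+v}+p_{x-v})\ge\sqrt{p_{x+v}p_{x-v}}\ge p_x\exp\big(-(1+\gamma)T\,v^\top\mathbf I(x)v/2\big),$$
and $\sqrt{\det\mathbf I(x+v)}\ge\sqrt{\det\mathbf I(x)}/(1+\gamma)$. Integrating over $v$ shows that the measure with density
$$(1+\gamma)^{d/2+2}\,(T/2\pi)^{d/2}\sqrt{\det\mathbf I}$$
gives a mixture that dominates all these $p_x$.

For the boundary layer, partition $\mathscr X$ into congruent boxes with sides of order $T^{-1/2}$. Write $x=\sum_z\lambda_zz$ as a convex combination of the vertices of its box. Then
$$p_x=\exp\Big(\sum_z\lambda_z\psi_T(z)-\psi_T(x)\Big)\prod_zp_z^{\lambda_z}\le C_1\sum_zp_z,$$
with $C_1$ independent of $T$ and $r$. Placing mass $C_1$ on every vertex of a box that meets the layer costs $O(rJ)$. Let $r$ and $\gamma$ decrease to zero.

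(b) Draw $x$ with density proportional to $\sqrt{\det\mathbf I(x)}$. Let $v_r$ be the volume of a ball of radius $r$, and set
$$A_x=\{t:|\mathbf I(x)^{-1/2}(t-\nabla\psi_T(x))|\le r\sqrt T\},\qquad\eta_0=(2\pi)^{-d/2}e^{-r^2/2}v_r .$$
The cumulant generating function of $(T\mathbf I(x))^{-1/2}(t-\nabla\psi_T(x))$ converges to the standard normal one, uniformly in $x$. So $P_x(A_x)$ converges uniformly to the normal probability of the ball, which exceeds $\eta_0$. For large $T$, take $\varphi=\eta_0\mathbf 1_{A_x}/P_x(A_x)\le\mathbf 1_{A_x}$.

Fix $t$, and suppose that $D_t=\{x:t\in A_x\}$ contains a point $x_0$. By strong convexity, $D_t$ has diameter $O(T^{-1/2})$. The injective map $\nabla\psi_T$ sends it into an ellipsoid of volume $(1+o(1))v_rT^{d/2}\sqrt{\det\mathbf I(x_0)}$, with Jacobian $(1+o(1))T^d\det\mathbf I(x_0)$. Hence, uniformly in $t$,
$$\int_{D_t}\sqrt{\det\mathbf I(x)}\,dx\le(1+o(1))v_rT^{-d/2}.$$
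It follows that $\mathbb E_\Pi\varphi(t)\le(1+o(1))e^{r^2/2}\eta_0/J$. Choose $r$ with $e^{r^2/2}<1+\gamma$.

(c) If $\nu$ is feasible for $S(\eta)$, then $P_x\varphi\le\int\varphi p_\nu\,d\mu_T+\eta$ for every pair in (b). Averaging over $\Pi$ gives $|\nu|\ge(1-\eta/\eta_0)J/(1+\gamma)$. Since $\gamma$ is arbitrary, this and (a) prove the claim. □
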